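\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\spow}[2]{\lfloor #1\rceil^{#2}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\phibar}{\bar\phi}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kcap}{k_{\mathrm{cap}}}
\newcommand{\kacc}{k_{\mathrm{acc}}}

\title{An elementary proof of third-order accuracy for implicit
PID-like sliding-mode control under closed-form gain conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit PID-like sliding-mode controller of Zapf, Andritsch, Fridman
and Horn is considered for a double integrator with a Lipschitz matched
disturbance and noise-free sampled measurements. Its global finite-step
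convergence and third-order output accuracy were proved for two gain designs
by a computer-assisted certificate. Here both results are proved by hand, for
every sampling time, whenever the gains and the disturbance-slope bound
satisfy three closed-form inequalities. These cover both designs on their
whole certified range, and the accuracy constants are unchanged. The
certificate is replaced by a convex set defined by three explicit functions,
each of which is checked in a few lines.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A discontinuous integral term allows a continuous control signal to reject
Lipschitz disturbances in finite time. For the double integrator,
\citet{Moreno2015} proved this with a smooth Lyapunov function, for a large
enough derivative gain and a small enough integral gain and disturbance slope.
\citet{PerezVentura2021} gave numerical tunings of this PID-like controller.

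Implicit discretization \citep{AcaryBrogliato2010} is a way to implement
such laws without numerical chattering. A continuous-time Lyapunov function
remains valid for the implicit Euler step if its sublevel sets are convex; see
\citet[Lemma~5]{Brogliato2020} and \citet[Lemma~6.2]{SeeberAndritsch2025}.
The latter paper obtains closed-form gain conditions for the super-twisting
controller in this way.

For relative degree two, \citet{Zapf2026a} constructed a proper implicit
discretization of the PID-like controller. For two gain designs they proved
that it reaches a discrete-time sliding mode in finitely many steps, which
they call \emph{capture}, and that the output error is then of third order
in the sampling time. The hard part is capture. Their Lyapunov function is
built from three numerically found matrices per design, and its decrease is
verified by interval arithmetic on $45\,209$ and $46\,289$ rectangles,
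respectively. Later, \citet{Zapf2026b} certified the first design for a larger
disturbance slope. That proof is also computer-assisted, and it treats the
continuous-time loop only.

This paper proves the capture and accuracy theorems of
\citet[Theorems~4 and~5]{Zapf2026a} without a computer, under the gain
conditions \eqref{eq:gains}, which both designs satisfy. The new ingredient is
the explicit convex set of Section~\ref{subsec:set}. Two other parts of the
earlier proof become unnecessary. The Lyapunov function is taken to be the
largest root of its defining equation, so that no second certificate is needed
for uniqueness of the root. Also, exact arrival at zero is read off from the
increments of the integral state, without a local invariant set or a formula
for the implicit step.

The remaining ideas are borrowed. That one strictly invariant compact set can
decide the stability of a homogeneous system is known from
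\citet{BhatBernstein2005}. Implicitly defined homogeneous Lyapunov functions
are used by \citet{Polyakov2015}, and convexity enters as in the works cited
above. The controller, its reduction to a recurrence, the rescaling of the
predecessor in Lemma~\ref{lem:decrease} and the estimates of
Section~\ref{sec:accuracy} are those of \citet{Zapf2026a}. Everything needed
is proved below; no result of these papers is assumed.

Section~\ref{sec:problem} describes the plant, and Section~\ref{sec:proper}
recalls the controller and states the two theorems. Capture is proved in
Section~\ref{sec:capture} and accuracy in Section~\ref{sec:accuracy}.
Section~\ref{sec:conclusions} discusses the scope of the result.

\emph{Notation.} For $z\in\R$ and $\alpha>0$, put $z_+=\max\{z,0\}$ and
$\spow{z}{\alpha}=|z|^\alpha\sgn(z)$. The set $\spow{z}{0}$ is $\{\sgn(z)\}$
if $z\ne0$ and $[-1,1]$ if $z=0$.

\section{Problem statement}
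\label{sec:problem}
The plant is
\begin{equation}
 \dot x_1=x_2,\qquad \dot x_2=u+\phi,\qquad t\ge0,
 \label{eq:plant}
\end{equation}
where, for some $\Delta\ge0$, the disturbance obeys
\begin{equation}
 |\phi(t)-\phi(t')|\le\Delta|t-t'|\qquad(t,t'\ge0).
 \label{eq:disturbance}
\end{equation}
With a sampling time $T>0$ and $t_k=kT$, the controller receives the exact
state $\bx_k=(x_{1,k},x_{2,k})^\top$, $x_{i,k}=x_i(t_k)$, and holds
$u(t)=u_k$ on $[t_k,t_{k+1})$. Integration gives
\begin{equation}
 \bx_{k+1}=\begin{pmatrix}1&T\\0&1\end{pmatrix}\bx_k
 +\int_0^T\begin{pmatrix}T-\tau\\1\end{pmatrix}
 \bigl[u_k+\phi(t_k+\tau)\bigr]\dd\tau.
 \label{eq:sampled}
\end{equation}
Let $\phibar_k$ be the mean of $\phi$ over $[t_k,t_{k+1}]$ for $k\ge0$, and
set $\phibar_{-1}=0$. The second row of \eqref{eq:sampled} shows that
$\phibar_{k-1}=(x_{2,k}-x_{2,k-1})/T-u_{k-1}$ for $k\ge1$, so
$\phibar_{k-1}$ is known at time $t_k$. The goal is to have
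$x_1=O(\Delta T^3)$ and $x_2=O(\Delta T^2)$ after finitely many steps.

\section{Proper implicit discretization and main results}
\label{sec:proper}

\subsection{The controller}
The controller of \citet{Zapf2026a} has gains $k_1,k_2,k_3>0$ and states
$a_k,b_k,v_k$. It starts from $a_0=x_{1,0}+Tx_{2,0}/2$, $b_0=x_{2,0}$ and any
$v_0\in\R$, and for $k\ge0$ it solves
\begin{subequations}
\label{eq:controller}
\begin{align}
 a_{k+1}&=a_k+Tb_{k+1},\label{eq:a}\\
 b_{k+1}&=b_k+T\bigl[-k_1\spow{a_{k+1}}{1/3}-k_2\spow{b_{k+1}}{1/2}
          +v_{k+1}+\phibar_{k-1}\bigr],\label{eq:b}\\
 v_{k+1}&=v_k-Tk_3\sigma_k,\qquad\sigma_k\in\spow{a_{k+1}}{0},\label{eq:v}\\
 u_k&=\frac{a_{k+1}-x_{1,k}}{T^2}-\frac{3x_{2,k}}{2T}-\phibar_{k-1}.
 \label{eq:u}
\end{align}
\end{subequations}
These equations have exactly one solution. Indeed, eliminating $b_{k+1}$ and
$v_{k+1}$ leaves, for $X=a_{k+1}$ and $\sigma_k\in\spow{X}{0}$,
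\[
 (X-a_k)/T+Tk_1\spow{X}{1/3}+Tk_2\spow{(X-a_k)/T}{1/2}+T^2k_3\sigma_k
 =b_k+T(v_k+\phibar_{k-1}).
\]
The sum of the first three terms is an increasing bijection of $\R$. The
fourth term adds an upward jump at $X=0$ and fills it as $\sigma_k$ runs
through $[-1,1]$. Each real value is therefore taken by exactly one pair
$(X,\sigma_k)$.

\subsection{Capture theorem and gain conditions}
The gains and the slope bound are required to satisfy
\begin{equation}
 k_2^2\ge40\kappa,\qquad k_3-\Delta\ge\tfrac23\kappa,\qquad
 k_3+\Delta<\tfrac52\kappa,\qquad\text{where }\kappa=k_1^3/k_2^2.
 \label{eq:gains}
\end{equation}
The theorems of \citet{Zapf2026a} assume one of the designs in
Table~\ref{tab:gains} and $0\le\Delta\le\Delta_{\mathrm{cert}}$. Both are
special cases of \eqref{eq:gains}. Design A has $k_1^3=19.683\Lambda^2$ and
$k_2^2=28.569025\Lambda$, so that $0.688\Lambda<\kappa<0.69\Lambda$. Thus
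$40\kappa<27.6\Lambda$, $\frac23\kappa<0.46\Lambda$ and
$\frac52\kappa>1.72\Lambda$, and \eqref{eq:gains} holds for
$\Delta\le0.62\Lambda$. Design B has $k_2^2=100\Lambda$ and
$\kappa=1.25\Lambda$. Thus $40\kappa=50\Lambda$, $\frac23\kappa<0.84\Lambda$
and $\frac52\kappa=3.125\Lambda$, and \eqref{eq:gains} holds for
$\Delta\le1.12\Lambda$.

\begin{table}[ht]
\centering
\caption{The two designs of \citet{Zapf2026a}, with $\Lambda>0$.}
\label{tab:gains}
\medskip
\begin{tabular}{cccc}
\toprule
Design & $(k_1,k_2,k_3)$ & $\Delta_{\mathrm{cert}}$
 & \eqref{eq:gains} holds for\\
\midrule
A & $(2.7\Lambda^{2/3},\,5.345\Lambda^{1/2},\,1.1\Lambda)$
  & $0.55\Lambda$ & $0\le\Delta\le0.62\Lambda$\\
B & $(5\Lambda^{2/3},\,10\Lambda^{1/2},\,2\Lambda)$
  & $\Lambda$ & $0\le\Delta\le1.12\Lambda$\\
\bottomrule
\end{tabular}
\end{table}

For $k\ge2$, write $q_k=v_k+\phibar_{k-2}$ and
$N_k=|a_k|^{1/3}+|b_k|^{1/2}+|q_k|$.

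\begin{thm}[Global finite-step capture]
\label{thm:capture}
Let $k_1,k_2,k_3>0$ and $\Delta\ge0$ satisfy \eqref{eq:gains}. Apply the
controller \eqref{eq:controller} to the plant \eqref{eq:plant}, with any
$T>0$, any initial plant state, any $v_0$ and any disturbance obeying
\eqref{eq:disturbance}. Then there is a least index $\kcap\ge2$ such that
\begin{equation}
 a_k=b_k=q_k=0\qquad(k\ge\kcap).
 \label{eq:capture}
\end{equation}
Moreover, with a constant $C$ that depends only on the gains and $\Delta$,
\begin{equation}
 N_k\le CN_j\quad(k\ge j\ge2),\qquad \kcap\le5+\lceil CN_2/T\rceil.
 \label{eq:uniform}
\end{equation}
\end{thm}

The first bound in \eqref{eq:uniform} expresses Lyapunov stability, uniformly
in the disturbance, the initial index and the sampling time.

\subsection{Sampled and intersample bounds}
\begin{thm}[Accuracy]
\label{thm:accuracy}
In the setting of Theorem~\ref{thm:capture}, let $\kacc=\max\{\kcap,3\}$,
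$C_1=7/8$, $C_2=23/12$ and $C_3=2C_2+1/2=13/3$.

\textup{(i)} For $k\ge\kacc$,
\[
 |x_{1,k}|\le C_1\Delta T^3,\qquad |x_{2,k}|\le C_2\Delta T^2.
\]
If $\phi(t)=\Delta t$, then $x_{1,k}=C_1\Delta T^3$ for all these $k$.

\textup{(ii)} For $t\ge t_{\kacc}$,
\[
 |x_1(t)|\le(C_1+C_3/8)\Delta T^3,\quad
 |x_2(t)|\le(C_2+1/8)\Delta T^2,\quad
 |u(t)+\phi(t)|\le C_3\Delta T.
\]

\textup{(iii)} Suppose that $\phi$ equals a constant $d$ on $[t_*,\infty)$,
$t_*\ge0$, and let $k_*=\max\{\kacc,\lceil t_*/T\rceil+3\}$. Then
$x_1=x_2=0$ and $u=-d$ on $[t_{k_*},\infty)$, and $v_k=-d$ for $k\ge k_*$.
\end{thm}

\section{Global finite-step capture}
\label{sec:capture}
The proof of Theorem~\ref{thm:capture} has four steps. (i)~The controller
states follow the implicit Euler scheme of a homogeneous vector field
(Section~\ref{subsec:recurrence}). (ii)~This field points strictly into an
explicit convex set (Lemma~\ref{lem:boundary}). (iii)~The dilations of this
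set give a Lyapunov function for the scheme (Lemma~\ref{lem:decrease}).
(iv)~A trajectory that stays small must vanish
(Section~\ref{subsec:finish}).

\subsection{Normalized recurrence}
\label{subsec:recurrence}
For $k\ge2$, the quotient $\delta_k=(\phibar_{k-1}-\phibar_{k-2})/T$ is a mean
of $[\phi(t+T)-\phi(t)]/T$, so $|\delta_k|\le\Delta$. The last two terms in the
bracket of \eqref{eq:b} add up to $q_{k+1}$, and
$q_{k+1}=q_k-T(k_3\sigma_k-\delta_k)$. Put
\begin{gather*}
 \zeta_k=(\xi_k,y_k,r_k)=(k_1^3a_k,\,k_2^2b_k,\,q_k),\qquad
 \nu_k=(k_3\sigma_k-\delta_k)/\kappa,\\
 h=\kappa T,\qquad \eta=\kappa/k_2^2\le\tfrac1{40},\qquad
 m=(k_3+\Delta)/\kappa<\tfrac52.
\end{gather*}
Then \eqref{eq:a}--\eqref{eq:v} become, for $k\ge2$,
\begin{equation}
 \zeta_{k+1}=\zeta_k+hf(\zeta_{k+1},\nu_k),\qquad
 f\bigl((\xi,y,r),\nu\bigr)
 =\Bigl(y,\ \frac{r-\spow{\xi}{1/3}-\spow{y}{1/2}}{\eta},\ -\nu\Bigr).
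 \label{eq:recurrence}
\end{equation}
Call $\nu$ \emph{admissible} at $(\xi,y,r)$ if
\begin{equation}
 |\nu|\le m,\qquad\text{and}\qquad
 \nu\sgn(\xi)\ge\tfrac23\quad\text{if }\xi\ne0.
 \label{eq:admissible}
\end{equation}
By \eqref{eq:gains} and \eqref{eq:v}, $\nu_k$ is admissible at $\zeta_{k+1}$.
The dilation $D(\lambda)=\operatorname{diag}(\lambda^3,\lambda^2,\lambda)$,
$\lambda>0$, preserves admissibility and satisfies
\begin{equation}
 D(\lambda)^{-1}f(D(\lambda)\chi,\nu)=\lambda^{-1}f(\chi,\nu)
 \qquad(\chi\in\R^3).
 \label{eq:homogeneity}
\end{equation}

\subsection{An explicit convex set}
\label{subsec:set}
For $\chi=(\xi,y,r)$, define the convex functions
\begin{equation}
 \begin{aligned}
 G_1(\chi)&=\tfrac52\xi-r+10\eta\,(y+1)_+-1,\\
 G_2(\chi)&=y-\tfrac{25}{16},\\
 G_3(\chi)&=\xi_+^{4/3}+\tfrac23\eta\,y_+^2+\tfrac19e^{3(r-1)}-\tfrac4{25},
 \end{aligned}
 \label{eq:faces}
\end{equation}
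and let
\[
 F(\chi)=\max_{i=1,2,3}\max\{G_i(\chi),G_i(-\chi)\},\qquad \K=\{F\le0\}.
\]
If $\xi$ is read as a position, $y$ as a velocity and $r$ as a force, then
$G_1$ limits how far the force can reverse before the position is back at
zero, and $G_2$ limits the velocity. The function $G_3$ measures the energy of
the outward motion, plus a reserve for the work that the force can still do.

We have $F(0)<0$. With the abbreviations $p=\spow{\xi}{1/3}$ and
$s=\spow{y}{1/2}$, dropping nonnegative terms in \eqref{eq:faces} shows that
\begin{equation}
 |r-\tfrac52p^3|\le1,\qquad |s|\le\tfrac54,\qquad p^2\le\tfrac25
 \qquad\text{on }\K.
 \label{eq:box}
\end{equation}
In particular, $\K$ is compact and $|r|\le1+|p|\le2$ on $\K$.

\begin{lem}[Boundary inequality]
\label{lem:boundary}
There is $\epsilon>0$, depending only on $m$, such that
\[
 F\bigl(\chi-\tau f(\chi,\nu)\bigr)\ge\epsilon\tau
\]
whenever $F(\chi)=0$, $\nu$ is admissible at $\chi$ and $\tau>0$.
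\end{lem}

\begin{proof}
Replacing $(\chi,\nu)$ by $(-\chi,-\nu)$ reverses $f$ and preserves $F$ and
admissibility. We may therefore assume that $G_i(\chi)=0$ for some $i$. It
suffices to find a subgradient $w$ of $G_i$ at $\chi$ with
$w\cdot f\le-\epsilon$, where $f=f(\chi,\nu)$, for then
$F(\chi-\tau f)\ge G_i(\chi-\tau f)\ge-\tau\,w\cdot f\ge\epsilon\tau$.

Put $\psi=\frac52p^3-p$ and $\theta=\max\{m/10,\sqrt{8/135}\}<\frac14$. If
$p\ge0$, then $\psi\le0$ by \eqref{eq:box}. If $p<0$, then $\nu<0$ and
$\psi\le\max_{t\ge0}(t-\frac52t^3)=\sqrt{8/135}$. In both cases,
\begin{equation}
 \psi\le\theta,\qquad \nu\le10\theta,\qquad \nu+10\psi\le10\theta.
 \label{eq:psi}
\end{equation}

\emph{Case $G_1(\chi)=0$.} If $y\le-1$, take $w=(\frac52,0,-1)$, which gives
$w\cdot f=\frac52y+\nu\le10\theta-\frac52$. If $y>-1$, take
$w=(\frac52,10\eta,-1)$. From $G_1(\chi)=0$ and $10\eta\le\frac14$ we get
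$r-p\le\psi-1+\frac14(y+1)$, hence
\[
 w\cdot f=\tfrac52y+10(r-p-s)+\nu
 \le5(y-2s)-\tfrac{15}2+\nu+10\psi\le10\theta-\tfrac52.
\]
The last step uses $y-2s\le1$: this quantity equals $1-(1+s)^2$ for $s\le0$
and $s(s-2)\le0$ for $0\le s\le\frac54$.

\emph{Case $G_2(\chi)=0$.} Here $w=(0,1,0)$ and $s=\frac54$, while
$r-p\le1+\psi$ by \eqref{eq:box}. Thus
\[
 w\cdot f=(r-p-s)/\eta\le(\theta-\tfrac14)/\eta\le10\theta-\tfrac52.
\]

\emph{Case $G_3(\chi)=0$.} If $\xi\le0$, then \eqref{eq:box} would give $r\le1$
and
\[
 G_3(\chi)\le\tfrac1{60}\bigl(\tfrac54\bigr)^4+\tfrac19-\tfrac4{25}
 <\tfrac1{24}+\tfrac19-\tfrac4{25}<0.
\]
So $\xi>0$, and hence $\nu\ge\frac23$ and $r>-1$. With $w=\nabla G_3(\chi)$,
\[
 w\cdot f=\tfrac43p\,(y-y_+)+\tfrac43y_+(r-s)-\tfrac13\nu\,e^{3(r-1)}.
\]
The first term is nonpositive. For the second, $r_+\le e^{r-1}$ gives
\[
 y_+(r-s)\le\max_{t\ge0}t^2(r-t)=\tfrac4{27}r_+^3\le\tfrac4{27}e^{3(r-1)}.
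\]
Therefore
$w\cdot f\le(\frac{16}{81}-\frac29)e^{3(r-1)}\le-\frac2{81}e^{-6}$.

The lemma follows with $\epsilon=\min\{\frac52-10\theta,\frac2{81}e^{-6}\}$.
\end{proof}

\subsection{Implicit Lyapunov function and its decrease}
For $\zeta\ne0$, the continuous function
$\lambda\mapsto F(D(\lambda)^{-1}\zeta)$ is positive for small $\lambda>0$,
because $\K$ is bounded, and negative for large $\lambda$, because $F(0)<0$.
Let $V(\zeta)$ be its largest zero, and put $V(0)=0$. Then, for all $\zeta$
and all $\lambda>0$,
\begin{equation}
 F(D(\lambda)^{-1}\zeta)>0\quad\Longrightarrow\quad V(\zeta)>\lambda.
 \label{eq:largest}
\end{equation}
Neither uniqueness of the zero nor continuity of $V$ will be needed. Since $F$
is locally Lipschitz and $\K$ is compact, there is $L>0$, depending only on
$\eta$, with
\begin{equation}
 F(D(\gamma)\chi)\le L(\gamma-1)\qquad(\chi\in\K,\ 1\le\gamma\le2).
 \label{eq:lipschitz}
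\end{equation}

\begin{lem}[Decrease]
\label{lem:decrease}
Along \eqref{eq:recurrence}, the values $V_k=V(\zeta_k)$ satisfy
\[
 V_k-V_{k+1}\ge\min\{V_k/2,\ \epsilon h/L\}\qquad(k\ge2).
\]
\end{lem}

\begin{proof}
Put $\lambda=V_{k+1}$. If $\lambda\le V_k/2$, the claim holds, so assume
$\lambda>V_k/2\ge0$. The point $\chi=D(\lambda)^{-1}\zeta_{k+1}$ has
$F(\chi)=0$, and $\nu_k$ is admissible there. By \eqref{eq:recurrence},
\eqref{eq:homogeneity} and Lemma~\ref{lem:boundary},
\[
 F(D(\lambda)^{-1}\zeta_k)=F\bigl(\chi-(h/\lambda)f(\chi,\nu_k)\bigr)
 \ge\epsilon h/\lambda>0.
\]
Hence $V_k>\lambda$ by \eqref{eq:largest}, so $\gamma=V_k/\lambda$ lies in
$(1,2)$. Applying \eqref{eq:lipschitz} to the point
$D(V_k)^{-1}\zeta_k\in\K$ bounds the left side above by $L(V_k/\lambda-1)$.
Thus $V_k-\lambda\ge\epsilon h/L$.
\end{proof}

\subsection{Capture in finitely many steps}
\label{subsec:finish}
\begin{proof}[Proof of Theorem~\ref{thm:capture}]
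Let $c=\min\{1/12,\epsilon/L\}$. By Lemma~\ref{lem:decrease}, $V_k$ never
increases, and it drops by at least $ch$ per step while $V_k\ge h/6$. So
$V_n<h/6$ for some $n$ with $2\le n\le2+\lceil V_2/(ch)\rceil$.

For $k\ge n$, the bound $|r|\le2$ on $\K$ gives $|r_k|\le2V_k<h/3$, and
therefore
\[
 |\nu_k|=|r_{k+1}-r_k|/h<\tfrac23.
\]
By \eqref{eq:admissible}, this forces $\xi_{k+1}=0$. The first component of
\eqref{eq:recurrence} now gives $y_k=0$ for $k\ge n+2$, and the second gives
$r_k=0$ for $k\ge n+3$. This proves \eqref{eq:capture} with
$\kcap\le5+\lceil V_2/(c\kappa T)\rceil$.

Finally, if $\zeta_k\ne0$, then $N_k/V_k$ is a value of
$|\xi|^{1/3}/k_1+|y|^{1/2}/k_2+|r|$ on $\{F=0\}$. This set is compact and does
not contain the origin, so $N_k$ lies between two fixed positive multiples of
$V_k$. The monotonicity of $V_k$ and the bound on $\kcap$ now give
\eqref{eq:uniform}.
\end{proof}

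\section{Third-order sampled-data accuracy}
\label{sec:accuracy}
The passage from capture to accuracy is linear. It follows
\citet[Section~5]{Zapf2026a}, except that the plant state is estimated
directly, without an auxiliary error variable.

\subsection{Closed loop after capture}
Substituting \eqref{eq:u} into \eqref{eq:sampled} gives, for $k\ge0$,
\begin{gather*}
 \bx_{k+1}=A\bx_k+a_{k+1}\begin{pmatrix}1/2\\1/T\end{pmatrix}+g_k,\\
 A=\begin{pmatrix}1/2&T/4\\-1/T&-1/2\end{pmatrix},\qquad
 g_k=\int_0^T\begin{pmatrix}T-\tau\\1\end{pmatrix}
 \bigl[\phi(t_k+\tau)-\phibar_{k-1}\bigr]\dd\tau.
\end{gather*}
For $k\ge\kcap$, both $a_k$ and $a_{k-1}=a_k-Tb_k$ vanish. Since $A^2=0$, two
steps of this recursion yield
\begin{equation}
 \bx_k=g_{k-1}+Ag_{k-2}\qquad(k\ge\kcap).
 \label{eq:after}
\end{equation}

\subsection{Proof of the accuracy bounds}
\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
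\emph{(i) Samples.} Let $j\ge1$ and $0\le\tau\le T$. The mean distance from
$t_j+\tau$ to the points of $[t_{j-1},t_j]$ is $\tau+T/2$, so
$|\phi(t_j+\tau)-\phibar_{j-1}|\le\Delta(\tau+T/2)$. After integration, the
two components of $g_j$ are at most $\frac5{12}\Delta T^3$ and $\Delta T^2$ in
magnitude. For $k\ge\kacc\ge3$, this applies to both terms of
\eqref{eq:after}, and
\[
 |x_{1,k}|\le\bigl(\tfrac5{12}+\tfrac5{24}+\tfrac14\bigr)\Delta T^3
 =C_1\Delta T^3,\qquad
 |x_{2,k}|\le\bigl(1+\tfrac5{12}+\tfrac12\bigr)\Delta T^2=C_2\Delta T^2.
\]
For $\phi(t)=\Delta t$, we have $g_j=(\frac5{12}\Delta T^3,\Delta T^2)^\top$
for all $j\ge1$, and \eqref{eq:after} gives $x_{1,k}=C_1\Delta T^3$.

\emph{(ii) Between samples.} Let $k\ge\kacc$ and $t\in[t_k,t_{k+1}]$. By
\eqref{eq:sampled}, \eqref{eq:disturbance} and~(i),
\[
 |u_k+\phi(t)|\le|x_{2,k+1}-x_{2,k}|/T+|\phi(t)-\phibar_k|
 \le(2C_2+\tfrac12)\Delta T=C_3\Delta T.
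\]
If a function $z$ has an $M$-Lipschitz derivative on this interval, then
$z(t)\pm\frac M2(t-t_k)(t_{k+1}-t)$ is concave for the upper sign and convex
for the lower one. Comparison with the chord gives
$|z(t)|\le\max\{|z(t_k)|,|z(t_{k+1})|\}+MT^2/8$. Apply this to $x_1$ with
$M=C_3\Delta T$ and to $x_2$ with $M=\Delta$.

\emph{(iii) Constant disturbances.} For $k\ge k_*$, we have $t_{k-3}\ge t_*$,
so $g_{k-1}=g_{k-2}=0$, and $\bx_k=0$ by \eqref{eq:after}. Then \eqref{eq:u}
gives $u_k=-d$, and the plant rests at zero throughout $[t_k,t_{k+1}]$. Also,
$v_k=q_k-\phibar_{k-2}=-d$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
Under the gain conditions \eqref{eq:gains}, capture and third-order accuracy
of the implicit PID-like controller follow from three elementary estimates on
the boundary of one convex set. The same calculation covers both designs of
\citet{Zapf2026a}, with somewhat larger slope bounds, and all other gains that
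satisfy \eqref{eq:gains}.

The constants were chosen to keep the proof short. The conditions
\eqref{eq:gains} are only sufficient, and the constant $C$ in
\eqref{eq:uniform} has not been evaluated. In particular, for design A the
conditions do not reach the slope $\Delta=\Lambda$, at which
\citet{Zapf2026b} certify the continuous-time loop.

\end{document}
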